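# Metamorphic Upgrading of a Sealed State Estimator for a Known Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far an installed state estimator can be improved when it is sealed: its estimates can be read, but its measurements, sensor model, algorithm and noise statistics are unknown. The plant is linear, with a known matrix $A$ and martingale-difference noise. The estimator may be nonlinear. Its error is stationary and square integrable, with a conditional mean that decays at a known rate $\rho<1$. We determine the largest reduction in mean square error that can be guaranteed. A causal algorithm attains it asymptotically in time average, and the limiting error is monotone in a tuning parameter $\lambda\in[0,1]$. The upgrade is Bayes optimal for all such models if and only if $a>\rho$, where $a$ is the smallest eigenvalue modulus of $A$. Under further independence, moment, mixing and invertibility assumptions, we find the minimax excess error over the best linear upgrade after $T$ samples, up to constants and for every $A$. Apart from explicit logarithms, it is $T^{-1}$ for $a\ge1$, $T^{-1+\ln a/\ln\rho}$ for $\rho<a<1$, and constant for $a\le\rho$. Consequently, under standard noise assumptions, sealed stable observers with unknown gains of full column rank can be fused to centralized Kalman accuracy, provided that one of them is faster than every plant mode.

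## I. Introduction

Advanced estimators are often brought to platforms on which a classical one is already running. Kong and Sukkarieh [1] give the example of Kalman filters inside GPS devices, which may be costly or impossible to replace. Adapting an idea from predictive control [2], they proposed metamorphic moving horizon estimation (MHE), in which a parameter $\lambda$ is meant to improve the installed estimator gradually. Their monotonicity results concern weighting matrices, a Lyapunov decrement and a normalized error bound. The decrease of the mean square error itself is supported by simulation. Their schemes also need the raw measurements and the installed gain, which an embedded device may not disclose.

Other approaches have similar needs. Observer-based MHE [3], [4] and multi-observers [5] process the measurements through a known output map. So do methods that learn a Kalman gain under unknown covariances [6], [7], or train a filter against a smoother [8]. If the whole model is unknown, outputs alone force linear regret in state estimation [9]. Track fusion does start from reported estimates. It uses covariance bounds [10], approximates missing covariances [11], or decorrelates tracks before refiltering [12].

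The question considered here is what can be guaranteed from the reports alone, given $A$ and a decay rate $\rho$ for the stationary error of the device. Theorem 1 gives the exact guaranteed gain and shows when it is the full Bayes gain. Theorem 2 attains this gain with one algorithm for all admissible devices. Theorem 3 gives matching finite-sample bounds, relative to the best linear upgrade, for geometrically mixing and invertible models. Corollary 1 recovers the centralized Kalman filter from sealed observers. To our knowledge, the guaranteed gain, the threshold $a=\rho$ and the minimax rates are new.

The closest ideas come from forecasting. For $A=1$, formula (8) below is the Beveridge–Nelson trend correction [13], whose relation to Kalman filtering is known [14]. Predictable revisions reveal an inefficient forecast of a fixed event [15], and removing them lowers its squared error [16]. The substitution in Lemma 1 resembles one used in off-policy evaluation [17]. We also use delayed gradient descent [18], the regret approach to universal prediction [19], Wu's dependence measure [20] and the van Trees method [21].

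**Notation:** $[b_1,\dots,b_k]$ stacks vectors in a column. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_p=(E\|Y\|_F^p)^{1/p}$. The smallest modulus of an eigenvalue of $A$ is $a$. The size of the largest Jordan block with eigenvalue of that modulus is $j$. The letter $c$ denotes positive constants independent of $T$, which may change between occurrences.

## II. Metamorphic Upgrade of a Sealed Estimator

Consider the plant
$$x_{t+1}=Ax_t+w_t,\qquad x_t\in\mathbf R^n. \tag{1}$$
A sealed device reports $\tilde x_t$. Its error $e_t=x_t-\tilde x_t$ is hidden, while its *revision* $\eta_t=\tilde x_t-A\tilde x_{t-1}$ is observed. They satisfy
$$\eta_{t+1}=Ae_t-e_{t+1}+w_t. \tag{2}$$
The upgrade reads a signal $s_t\in\mathbf R^q$ whose first $n$ entries are $\eta_t$. For one device, $s_t=\eta_t$. For $K$ devices, with $\tilde x^1=\tilde x$, we take
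$$s_t=[\eta_t,\ \tilde x_t^2-\tilde x_t,\ \dots,\ \tilde x^K_t-\tilde x_t]. \tag{3}$$
This signal determines all reports from their initial values.

**Assumption 1.** There is a stationary sequence $(\xi_t)_{t\in\mathbf Z}$ such that $(e_t,s_t,w_{t-1})$ is a fixed square-integrable function of $(\xi_t,\xi_{t-1},\dots)$. With $\mathcal F_t$ generated by $(\xi_k)_{k\le t}$, and for a given $\rho\in(0,1)$,
$$E[w_t\mid\mathcal F_t]=0,\qquad \limsup_{k\to\infty}\big\|E[e_k\mid\mathcal F_0]\big\|_2^{1/k}\le\rho .$$

A *model* is any collection of processes satisfying (2) and Assumption 1. No structure is imposed on the sensor or the device. A Luenberger observer in steady state, driven by zero-mean i.i.d. noise, qualifies if its poles have modulus at most $\rho$. Constant biases are excluded, and $\rho$ must account for any slowly decaying sensor error.

Let $\mathcal G_t$ be generated by $(s_k)_{k\le t}$, and put $\mathcal H=L^2(\mathcal G_0;\mathbf R^n)$. A *correction* $d\in\mathcal H$ is a function of $(s_0,s_{-1},\dots)$, and $d_t$ is the same function of $(s_t,s_{t-1},\dots)$. The metamorphic estimate is
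$$\hat x^\lambda_t=\arg\min_\chi\left\{(1-\lambda)\|\chi-\tilde x_t\|^2+\lambda\|\chi-\tilde x_t-d_t\|^2\right\}=\tilde x_t+\lambda d_t. \tag{4}$$
At $\lambda=0$ it is the installed estimate, with mean square error $J_0=\|e_0\|_2^2$. If $x_t$ lies in a known closed convex set, constraining $\chi$ to that set projects (4) onto it and cannot increase the error. We therefore analyze the unconstrained form.

### A. The largest guaranteed gain

Let $P$ be the spectral projector of $A$ for the eigenvalues of modulus greater than $\rho$. Define
$$A_-=(A|_{\operatorname{range}P})^{-1}P,\qquad z_t^k=\sum_{l=1}^kA_-^l\eta_{t+l}.$$
If $a>\rho$, then $P=I$ and $A_-=A^{-1}$. The following lemma expresses correlations with the hidden error through observed signals.

**Lemma 1.** *In every model, $\|E[z_0^k\mid\mathcal F_0]-Pe_0\|_2\to0$ exponentially. Moreover, for all $h,g\in\mathcal H$,*
$$E\big[e_0^\top(P^\top h_0+A^\top g_0-g_{-1})\big]=\lim_{k\to\infty}E[h_0^\top z_0^k]+E[g_0^\top\eta_1]. \tag{5}$$

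**Proof.** Substituting (2) and telescoping gives
$$z_t^k=Pe_t-A_-^ke_{t+k}+\sum_{l=1}^kA_-^lw_{t+l-1}. \tag{6}$$
The last sum has zero mean given $\mathcal F_t$, and the spectral radius of $A_-$ is below $1/\rho$. This proves the first claim and the part of (5) involving $h$. For the other part, stationarity and (2) give
$$E[e_0^\top(A^\top g_0-g_{-1})]=E[g_0^\top(Ae_0-e_1)]=E[g_0^\top\eta_1].\qquad\blacksquare$$

Let $\mathcal C$ be the closure in $\mathcal H$ of $\{P^\top h_0+A^\top g_0-g_{-1}:h,g\in\mathcal H\}$. Let $d^\circ$ be the orthogonal projection of $e_0$ onto $\mathcal C$, and put $\Delta=\|d^\circ\|_2^2$.

**Theorem 1.** *For every $A$, $\rho$ and model, the following hold.*

*(i) The correction $d^\circ$ and the number $\Delta$ depend only on $A$, $\rho$ and the law of $s$. With $d=d^\circ$ in (4),*
$$E\|x_t-\hat x_t^\lambda\|^2=J_0-\lambda(2-\lambda)\Delta,\qquad\lambda\in[0,1]. \tag{7}$$

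*(ii) There is a model with the same law of $s$ in which each $d\in\mathcal H$ reduces the mean square error by exactly $\Delta-\|d-d^\circ\|_2^2$. Thus $\Delta$ is the largest gain that can be guaranteed from this law, and only $d^\circ$ guarantees it.*

*(iii) $\Delta>0$ if and only if $E[\eta_1\mid\mathcal G_0]$ is not almost surely zero.*

*(iv) If $a>\rho$, then $d^\circ$ is the Bayes correction:*
$$d^\circ=E[e_0\mid\mathcal G_0]=\sum_{k\ge1}A^{-k}E[\eta_k\mid\mathcal G_0]. \tag{8}$$
*If $a\le\rho$, there are two linear Gaussian models with the same law of $s$ and different Bayes corrections.*

**Proof.** (i): The space $\mathcal C$ is determined by $A$, $\rho$ and the law of $s$. By (5), so is the functional $d\mapsto E[e_0^\top d]$ on $\mathcal C$, and hence its representer $d^\circ$. Since $E[e_0^\top d^\circ]=\Delta$, expanding $\|e_0-\lambda d^\circ\|_2^2$ gives (7).

(ii): Put $u=E[e_0\mid\mathcal G_0]-d^\circ$. It is orthogonal to $\mathcal C$. Testing against $h$ and $g$ separately yields
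$$Pu_0=0,\qquad E[u_1\mid\mathcal G_0]=Au_0.$$
Define $\xi'=s$, $e'_t=d^\circ_t$ and $w'_t=e'_{t+1}-Ae'_t+\eta_{t+1}$. Then (2) holds, and
$$E[w_0'\mid\mathcal G_0]=E[w_0\mid\mathcal G_0]-E[u_1-Au_0\mid\mathcal G_0]=0.$$
Also, $E[e_k'\mid\mathcal G_0]=E[e_k\mid\mathcal G_0]-A^ku_0$. Both terms decay at rate $\rho$ or faster, because $u_0\in\ker P$. We have therefore constructed a model. In it, $d$ reduces the error from $\|d^\circ\|_2^2$ to $\|d^\circ-d\|_2^2$.

(iii): If $E[\eta_1\mid\mathcal G_0]=0$, then $E[\eta_k\mid\mathcal G_0]=0$ for all $k\ge1$. The right side of (5) vanishes, so $d^\circ=0$. Otherwise, $h=0$ and $g=E[\eta_1\mid\mathcal G_0]$ make (5) positive, so $d^\circ\ne0$.

(iv): If $a>\rho$, then $\mathcal C=\mathcal H$, and (8) follows from Lemma 1.

For the converse, let $\nu_t$ be i.i.d. $\mathcal N(0,I_n)$, and take matrices with $\|\Gamma_i\|\le\rho^i/2$. Set
$$w_{t-1}=(I+\Gamma_0)\nu_t,\qquad e_t=\sum_{i\ge0}\Gamma_i\nu_{t-i},\qquad \eta_t=\nu_t+\sum_{l\ge1}(A\Gamma_{l-1}-\Gamma_l)\nu_{t-l}. \tag{9}$$
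With $s_t=[\eta_t,0]$ and $\tilde x_0=0$, this is a model. It describes a linear time-invariant device that reads $x_t$, since $\nu_t=(I+\Gamma_0)^{-1}(x_t-Ax_{t-1})$.

Let $v$ be an eigenvector for an eigenvalue of modulus $a\le\rho$, scaled so that $\operatorname{Re}v\ne0$. For small $\kappa>0$, both choices
$$\Gamma_i=\pm\kappa A^i(\operatorname{Re}v)(\operatorname{Re}v)^\top$$
are allowed. Both give $\eta=\nu$. Their errors are opposite, nonzero and $\mathcal G_0$-measurable at time zero. $\blacksquare$

Thus every device with predictable revisions can be improved, strictly and monotonically in $\lambda$. If the revisions are unpredictable, every nonzero correction is harmful in some model that produces the same data.

### B. Learning the upgrade from the reports

The law of $s$ need not be known. Let $f_1,f_2,\dots$ list the constant $1$ and the indicators of rational boxes in finitely many of the variables $s_0,s_{-1},\dots$. Repeat entries if needed, so that $f_k$ depends only on $s_0,\dots,s_{1-k}$. By the monotone class theorem, their span is dense in $L^2(\mathcal G_0)$ under every law.

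For a run of length $T$, put $N=\lceil\ln\ln T\rceil$. Let $\psi_t=[f_1,\dots,f_N]$ be evaluated at time $t$, with recording started at time $1-N$. For a pair $\Theta=(H,G)$ of $n\times N$ matrices, define
$$D_t(\Theta)=P^\top H\psi_t+A^\top G\psi_t-G\psi_{t-1},$$
$$\ell_t(\Theta)=\|D_t(\Theta)\|^2-2(z_t^N)^\top H\psi_t-2\eta_{t+1}^\top G\psi_t.$$
The cost $\ell_t$ is convex and is known at time $t+N$. Starting from $\Theta_1=0$, use
$$\hat d_t=D_t(\Theta_t),\qquad \Theta_{t+1}=\operatorname{Proj}\big(\Theta_t-T^{-1/2}\nabla_{t-N}\big). \tag{10}$$
Here $\nabla_t=\nabla\ell_t(\Theta_t)$ for $t\ge1$ and $\nabla_t=0$ otherwise. The projection is onto the Frobenius ball of radius $N$.

**Theorem 2.** *For every $A$, $\rho$ and model, algorithm (10) satisfies*
$$\frac1T\sum_{t=1}^TE\|\hat d_t-d_t^\circ\|^2\to0\qquad(T\to\infty).$$
*Hence the time-averaged mean square error of $\tilde x_t+\lambda\hat d_t$ converges to (7), uniformly in $\lambda\in[0,1]$.*

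**Proof.** The displayed claim involves only the law of $s$. We may therefore work in the model of Theorem 1(ii), where $e=d^\circ$.

Fix a finite pair $\Theta^*$ and pad it with zero columns. It lies in the ball for large $T$. Since $\|\psi_t\|\le\sqrt N$ and $\|z_t^N\|_2\le c^N$, we have $\sup_t\|\nabla_t\|_2\le T^{o(1)}$. Nonexpansiveness of the projection gives
$$\sum_{t=1}^T\langle\nabla_t,\Theta_{t+N}-\Theta^*\rangle\le\frac{N^2\sqrt T}2+\frac1{2\sqrt T}\sum_{t=1}^T\|\nabla_t\|_F^2,$$
$$\|\Theta_{t+N}-\Theta_t\|_F\le T^{-1/2}\sum_{k=t-N}^{t-1}\|\nabla_k\|_F.$$
By convexity and the Cauchy–Schwarz inequality,
$$\sum_{t=1}^TE[\ell_t(\Theta_t)-\ell_t(\Theta^*)]\le T^{1/2+o(1)}. \tag{11}$$

Since $\Theta_t=(H_t,G_t)$ is $\mathcal G_t$-measurable, (2) gives
$$\begin{aligned}E\|e_t-\hat d_t\|^2-E\|e_t\|^2-E\ell_t(\Theta_t)={}&2E[(z_t^N-Pe_t)^\top H_t\psi_t]\\&+2E[e_t^\top G_t\psi_{t-1}-e_{t+1}^\top G_t\psi_t].\end{aligned}$$
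The first term on the right is $o(1)$ uniformly in $t$, by Lemma 1 and $\|H_t\psi_t\|\le N^{3/2}$. The second term sums to
$$2\sum_{t=2}^TE[e_t^\top(G_t-G_{t-1})\psi_{t-1}]+O(N^{3/2}),$$
whose modulus is at most $T^{1/2+o(1)}$. The same calculation applies to the constant sequence $\Theta^*$. Together with (11), it yields
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\|d_t^\circ-\hat d_t\|^2\le\|d^\circ-D_0(\Theta^*)\|_2^2.$$
The variables $D_0(\Theta^*)$ are dense in $\mathcal C$, so the right side can be made arbitrarily small. The last claim follows from the triangle inequality. $\blacksquare$

If $a\ge1$, as in kinematic models, then $P=I$ for every $\rho$. In that case the algorithm learns the Bayes correction for every admissible device from knowledge of $A$ alone.

## III. Moving Horizon Upgrade from a Finite Record

Theorem 2 gives no rate. To obtain one, we compare with the best linear upgrade and restrict the models. Write $X_t=[e_t,s_t]$, and fix $q\ge n$, $\sigma\in[\rho,1)$ and $M\ge1$.

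**Assumption 2.**

(i) The $\xi_t$ are i.i.d., $w_t$ is a function of $\xi_{t+1}$, $EX_0=0$ and $\|X_0\|_4\le M$. If $X_k'$ is obtained by replacing $\xi_0$ with an independent copy, then $\|X_k-X_k'\|_4\le M\sigma^k$ for $k\ge0$.

(ii) $\|E[e_k\mid\mathcal F_0]\|_2\le M\rho^k$ for $k\ge0$.

(iii) There is a white process $\nu_t=\sum_{l\ge0}\Pi_ls_{t-l}$, with identity covariance and $\|\Pi_l\|\le M\sigma^l$, such that the entries of $(\nu_k)_{k\le t}$ and of $(s_k)_{k\le t}$ have the same closed linear span.

Denote this class of models by $\mathcal P(M,\sigma)$. It allows nonlinear devices, devices of any order, and a singular spectrum of $s$. Let $d^{\rm lin}_t$ be the projection of $e_t$ onto the span in (iii), and put $J_{\rm lin}=\|e_0-d_0^{\rm lin}\|_2^2$. The minimax excess error is
$$\mathcal E_T=\inf_{\hat d}\ \sup_{\mathcal P(M,\sigma)}\left(E\|e_T-\hat d\|^2-J_{\rm lin}\right),$$
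where $\hat d$ ranges over all measurable functions of $s_1,\dots,s_T$.

### A. A convex program for the correction

Suppose $a>\rho$. For large $T$, set
$$\tau=\lfloor T/2\rfloor,\quad m=\left\lceil\frac{\ln T}{2\ln(1/\rho)}\right\rceil,\quad N=\left\lceil\frac{\ln T}{\ln(1/\sigma)}\right\rceil,\quad B=\frac{M^2}{(1-\sigma)^2}.$$
We estimate $R_k=E[s_ks_0^\top]$ and the hidden covariance $U_i=E[e_is_0^\top]$ by
$$\hat R_k=\frac1\tau\sum_{t=1}^\tau s_{t+k}s_t^\top\quad(0\le k\le N),\qquad \hat U_i=\frac1\tau\sum_{t=1}^\tau z_{t+i}^{m-i}s_t^\top\quad(0\le i<m).$$
Put $\hat R_{-k}=\hat R_k^\top$ and set all remaining terms to zero. The look-ahead $m-i$ shortens as the lag $i$ grows, so the total lag never exceeds $m$.

Write $(\theta*R)_i=\sum_l\theta_lR_{i-l}$. Let $\hat\theta$ be the solution of least Frobenius norm of
$$\min_{\theta_0,\dots,\theta_N}\ \sum_{i=0}^{2N}\|\hat U_i-(\theta*\hat R)_i\|_F^2\quad\text{s.t.}\quad\sum_{l=0}^N\|\theta_l\|\le B. \tag{12}$$
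The estimate is $\hat x_T^\lambda=\tilde x_T+\lambda\sum_{l=0}^N\hat\theta_ls_{T-l}$.

### B. Estimation error analysis

For $a>\rho$, define
$$r_T=\frac1T\sum_{k=1}^m(m-k+1)\|A^{-k}\|^2.$$
The Jordan form gives $\|A^{-k}\|\asymp k^{j-1}a^{-k}$, and $a^{-2m}\asymp T^{\ln a/\ln\rho}$. Therefore
$$r_T\asymp\begin{cases}T^{-1}\ln T,&a>1,\\ T^{-1}(\ln T)^{2j},&a=1,\\ T^{-1+\ln a/\ln\rho}(\ln T)^{2j-2},&\rho<a<1.\end{cases} \tag{13}$$

**Theorem 3.** *Let $M\ge M_0$, where $M_0$ depends only on $n$ and $\rho$. The following hold for $T\ge T_0$, with $T_0$ and the constants depending only on $A,\rho,\sigma,M,q$.*

*(i) If $a>\rho$, then for every model in $\mathcal P(M,\sigma)$ and every $\lambda\in[0,1]$, the estimate obtained from (12) satisfies*
$$\Big|E\|x_T-\hat x_T^\lambda\|^2-J_{\rm lin}-(1-\lambda)^2(J_0-J_{\rm lin})\Big|\le c\big[(1-\lambda)\sqrt{r_T}+r_T\big]. \tag{14}$$

*(ii) If $a>\rho$, then $\mathcal E_T\asymp r_T$.*

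*(iii) If $a\le\rho$, then $\mathcal E_T\asymp1$.*

*The lower bounds already hold for linear Gaussian models.*

**Proof.** (i): We bound the errors in $\hat R$ and $\hat U$, transfer them to $\hat\theta$, and then remove the dependence between the training data and the final window. For a matrix sequence $Z$, write $|Z|=(\sum_{i\in\mathbf Z}\|Z_i\|_F^2)^{1/2}$. Let $|Z|_+$ be the same expression restricted to $i\ge0$.

*Step 1: sample covariances.* Let $\mathcal Q_i=E[\cdot\mid\mathcal F_i]-E[\cdot\mid\mathcal F_{i-1}]$ and $Y_t=X_{t+k}s_t^\top$, where $k\ge0$. Jensen's and Hölder's inequalities give
$$\sum_{i\in\mathbf Z}\|\mathcal Q_0Y_i\|_2\le\sum_{i\in\mathbf Z}\|Y_i-Y_i'\|_2\le\frac{2M^2}{1-\sigma}.$$
Now $Y_t-EY_t=\sum_i\mathcal Q_{t-i}Y_t$, and for fixed $i$ these terms are orthogonal in $t$. Hence, uniformly in $k$,
$$\Big\|\frac1\tau\sum_{t=1}^\tau(Y_t-EY_t)\Big\|_2\le\frac c{\sqrt T}. \tag{15}$$
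Likewise, $\|E[s_k\mid\mathcal F_0]\|_2\le\sum_{i\le0}\|\mathcal Q_is_k\|_2\le c\sigma^k$. Thus $\|R_k\|_F\le c\sigma^{|k|}$, and
$$E|\hat R-R|^2\le cN/T. \tag{16}$$

*Step 2: hidden covariances.* Assumption 2(ii) gives $\|U_i\|_F\le M^2\rho^i$. Since $\rho^m\le T^{-1/2}$, the indices $i\ge m$ contribute at most $c/T$ to $|\hat U-U|_+^2$.

For $i<m$, put $k=m-i$. By (6),
$$\hat U_i=\frac1\tau\sum_te_{t+i}s_t^\top-A^{-k}\frac1\tau\sum_te_{t+m}s_t^\top+\frac1\tau\sum_t\sum_{l=1}^kA^{-l}w_{t+i+l-1}s_t^\top.$$
By (15), the first term is within $c/\sqrt T$ of $U_i$ in $L^2$. By (15) and the bound on $U_m$, the second has $L^2$ norm at most $c\|A^{-k}\|/\sqrt T$.

Group the third term by the noise index $p=t+i+l-1$. There are at most $\tau+m$ groups. They are martingale differences, because $t\le p$ and $w_p$ is centered and independent of $\mathcal F_p$. For deterministic vectors $\alpha_l$, summability of $R$ gives
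$$E\Big\|\sum_l\alpha_ls_{-l}^\top\Big\|_F^2=\sum_{l,l'}\alpha_l^\top\alpha_{l'}\operatorname{tr}R_{l-l'}\le c\sum_l\|\alpha_l\|^2.$$
Conditioning on $w_p$ shows that each group has second moment at most $c\sum_{l\le k}\|A^{-l}\|^2$. Summing over $i$, we obtain
$$E|\hat U-U|_+^2\le\frac cT\sum_{k=1}^m\sum_{l=1}^k\|A^{-l}\|^2=c\,r_T. \tag{17}$$

*Step 3: the program.* Bessel's inequality gives $\|E[e_0\nu_{-i}^\top]\|_F\le M\rho^i$. Expanding $d_0^{\rm lin}$ in $\nu$ and then in $s$ gives
$$d_0^{\rm lin}=\sum_{l\ge0}\theta^*_ls_{-l},\qquad\|\theta_l^*\|\le M^2(l+1)\sigma^l.$$
Orthogonality gives $U_i=(\theta^**R)_i$ for $i\ge0$. The truncation $\theta^N$ of $\theta^*$ is feasible in (12), and $|U-\theta^N*R|_+\le cN/T$.

For every feasible $\theta$, Young's inequality gives $|\theta*(\hat R-R)|\le B|\hat R-R|$. Comparing the costs of $\hat\theta$ and $\theta^N$ therefore yields
$$|U-\hat\theta*R|_+\le2|\hat U-U|_++2B|\hat R-R|+cN/T. \tag{18}$$

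For deterministic $\theta$, put $u(\theta)=d_0^{\rm lin}-\sum_l\theta_ls_{-l}$ and $\beta=U-\theta*R$. For $i\ge0$,
$$E[u(\theta)s_{-i}^\top]=\beta_i,\qquad E[u(\theta)\nu_{-i}^\top]=\sum_{l\ge0}\beta_{i+l}\Pi_l^\top.$$
Parseval's identity and Young's inequality show that
$$\varrho(\theta):=\|u(\theta)\|_2\le\frac M{1-\sigma}|\beta|_+ .$$
By (16)–(18), and since $r_T\ge m\|A^{-1}\|^2/T$,
$$E\varrho(\hat\theta)^2\le c\,(r_T+B^2N/T)\le c\,r_T. \tag{19}$$

*Step 4: the final window.* For deterministic $\theta$, define
$$J_\lambda(\theta)=\Big\|e_0-\lambda\sum_l\theta_ls_{-l}\Big\|_2^2=J_{\rm lin}+\|(1-\lambda)d_0^{\rm lin}+\lambda u(\theta)\|_2^2. \tag{20}$$
The solution $\hat\theta$ is $\mathcal F_{\tau+N}$-measurable. For $t\ge T-N$, let $\bar X_t=E[X_t\mid\xi_i,\ i>\tau+N]$. These variables are jointly independent of $\hat\theta$. Restoring the omitted inputs one at a time and using Jensen's inequality gives
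$$\|X_t-\bar X_t\|_2\le\sum_{i\le\tau+N}M\sigma^{t-i}\le c\sigma^{T/2-2N}.$$
Replace $X$ by $\bar X$ in the final window, condition on $\hat\theta$, and reverse the replacement for each fixed $\theta$. Since $\sum_l\|\hat\theta_l\|\le B$, this gives
$$E\|x_T-\hat x_T^\lambda\|^2=EJ_\lambda(\hat\theta)+o(1/T),$$
uniformly in $\lambda$ and the model. Finally, $\|d_0^{\rm lin}\|_2^2=J_0-J_{\rm lin}\le M^2$. Expanding (20) and using (19) proves (14).

(ii): The upper bound is (14) with $\lambda=1$. For the lower bound we construct devices whose revisions are nearly white, although their errors differ substantially.

*Step 1: the models.* Let $\delta=\kappa\rho^m$, so that $\delta\asymp T^{-1/2}$. For $\vartheta\in[-\delta,\delta]^m$, use (9) with
$$\Gamma_i=\sum_{k=1}^{m-i}\vartheta_{i+k}A^{-k}\quad(i<m),\qquad\Gamma_i=0\quad(i\ge m).$$
Then $A\Gamma_{l-1}-\Gamma_l=\vartheta_lI$ for $1\le l\le m$, and hence
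$$\eta_t=\nu_t+\sum_{l=1}^m\vartheta_l\nu_{t-l}. \tag{21}$$
Since $a>\rho$, we can fix $\kappa>0$, independently of $T$, such that
$$\|\Gamma_i\|\le\kappa\rho^i\sum_{k\ge1}\rho^k\|A^{-k}\|\le\frac{\rho^i}2,\qquad\sum_l|\vartheta_l|\rho^{-l}\le\frac\kappa{1-\rho}\le\frac12.$$
By a Neumann series, the inverse of the scalar filter (21) has coefficients $b_k$ with $\sum_k|b_k|\rho^{-k}\le2$. These models thus belong to $\mathcal P(M,\sigma)$ for $M\ge M_0(n,\rho)$, and they have $J_{\rm lin}=0$.

Give the $\vartheta_l$ independent priors with density $\delta^{-1}\cos^2(\pi\vartheta_l/(2\delta))$. This density has mean zero and Fisher information $\pi^2/\delta^2$. Allow the estimator the larger data set
$$Y=(\nu_{1-m},\dots,\nu_0,\eta_1,\dots,\eta_T).$$

*Step 2: a target linear in $\vartheta$.* Define
$$\phi_l^0=\sum_{k=1}^lA^{-k}\nu_{T-l+k},\qquad\phi_l=\sum_{k=1}^lA^{-k}\eta_{T-l+k},\qquad V=\sum_{l=1}^m\|\phi_l^0\|_2^2\ge Tr_T.$$
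Then $e_T=\sum_l\vartheta_l\phi_l^0$, and each $\phi_l$ is a function of $Y$. Put $\bar e=\sum_l\vartheta_l\phi_l$.

Given $\vartheta$, replacing $\nu$ by $\eta$ in a linear form changes it, in $L^2$, by at most $m\delta$ times its norm. This follows from (21) and the triangle inequality. For large $T$ we have $m\delta\le1/2$. Since $E\|e_T\|^2\le\delta^2V$, it follows that
$$\frac V4\le\sum_lE\|\phi_l\|^2\le\frac{9V}4,\qquad E\|\bar e-e_T\|^2\le m^2\delta^4V=o(V/T). \tag{22}$$

*Step 3: the information bound.* Let $S_l$ be the derivative with respect to $\vartheta_l$ of the log joint density of $(\vartheta,Y)$. The map from $(\nu_{1-m},\dots,\nu_T)$ to $Y$ has unit Jacobian. Differentiating (21) at fixed $Y$ gives
$$S_l=S_l^{\rm pr}+\sum_{t=1}^T\nu_t^\top\sum_{k=0}^{t-1}b_k\nu_{t-k-l},$$
where $S_l^{\rm pr}$ is the prior score. Split the sum over $t$ into $S_l'$, for $t\le T-2m$, and the remainder $S_l''$.

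The prior scores are centered, mutually independent and independent of $\nu$. The comparison in Step 2 therefore gives
$$E\Big\|\sum_l\phi_lS_l^{\rm pr}\Big\|^2\le\frac94E\Big\|\sum_l\phi_l^0S_l^{\rm pr}\Big\|^2=\frac{9\pi^2V}{4\delta^2}\le cTV.$$

The $\phi_l$ involve only $\nu_t$ with $t>T-2m$, so they are independent of $S'$ given $\vartheta$. Martingale orthogonality and $\sum_k|b_k|\le2$ give
$$E\Big[\Big(\sum_l\alpha_lS_l'\Big)^2\Bigm|\vartheta\Big]\le4nT\|\alpha\|^2,\qquad\alpha\in\mathbf R^m.$$
Hence $E\|\sum_l\phi_lS_l'\|^2\le9nTV$.

Gaussian moment bounds give $\|S_l''\|_4\le cm$ and $\|\phi_l\|_4\le c\sqrt V$. Thus $E\|\sum_l\phi_lS_l''\|^2\le cm^4V$. Combining the three parts,
$$E\Big\|\sum_l\phi_lS_l\Big\|^2\le cTV. \tag{23}$$

Let $\hat d(Y)$ be any estimator with finite Bayes risk. The prior vanishes at $\pm\delta$, so integration by parts in each $\vartheta_l$ yields
$$E\Big[(\hat d-\bar e)^\top\sum_l\phi_lS_l\Big]=\sum_lE\|\phi_l\|^2\ge\frac V4.$$
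The Cauchy–Schwarz inequality and (23) give $E\|\hat d-\bar e\|^2\ge V/(cT)$. By (22), the same holds for $e_T$ in place of $\bar e$, with a larger $c$. The worst-case risk is at least the Bayes risk, so $\mathcal E_T\ge r_T/c$.

(iii): The two models in the proof of Theorem 1(iv) belong to $\mathcal P(M,\sigma)$ and have $J_{\rm lin}=0$. They produce the same data and errors $\pm e_T$. The average of their risks is at least $E\|e_T\|^2$, which is a positive constant. The zero correction gives $\mathcal E_T\le M^2$. $\blacksquare$

For $\rho<a<1$, the loss $\ln a/\ln\rho$ in the exponent of (13) has a direct meaning. It is the guaranteed time constant of the device divided by the shortest time constant of the plant.

The expression inside the modulus in (14) is quadratic in $\lambda$, so its derivative is also $O(\sqrt{r_T})$. If $J_0>J_{\rm lin}$, the actual finite-sample error therefore decreases for $0\le\lambda\le1-c\sqrt{r_T}/(J_0-J_{\rm lin})$.

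Knowledge of $M$ and $\sigma$ can be avoided by taking
$$B=\ln T,\qquad N=\lceil(\ln T)^2\rceil. \tag{24}$$
For large $T$, these values exceed the earlier ones. The proof of (i) then applies with the first inequality of (19), and gives (14) with $r_T+(\ln T)^4/T$ in place of $r_T$.

### C. Recovering the centralized Kalman filter

Suppose the devices are observers of the form used in [1], running in steady state:
$$\tilde x^i_{t+1}=A\tilde x_t^i+L_i(y_t^i-C_i\tilde x_t^i),\qquad y_t^i=C_ix_t+v_t^i,\qquad i=1,\dots,K.$$
Let $y$, $C$ and $v$ be the stacked quantities. Assume that $[w_t,v_t]$ is i.i.d. with zero mean and finite fourth moments. Its components may be correlated. Assume also that the stationary Kalman predictor $x^*_t$ based on all of $y$ exists, with gain $L_*$, Schur stable $A-L_*C$ and nonsingular innovation covariance. Denote its mean square error by $J_*$.

**Corollary 1.** *Suppose every $L_i$ has full column rank, every $A-L_iC_i$ is Schur stable, and the spectral radius of $A-L_1C_1$ is below $\rho<\min\{a,1\}$. Then (12), with (3) and (24), satisfies*
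$$E\|x_T-\hat x_T^1\|^2=J_*+O\big(r_T+(\ln T)^4/T\big).$$
*The estimate uses only $A$, $\rho$ and the reports. The implied constant depends on the model.*

**Proof.** The revision of device $i$ at time $t+1$ is a linear function of $(s_{t+1},s_t)$ and equals $L_i(y_t^i-C_i\tilde x_t^i)$. Since $L_i$ has a left inverse, $\varepsilon_t=y_t-C\tilde x_t$ is also a linear function of $(s_{t+1},s_t)$.

Put $d_t^i=x_t^*-\tilde x_t^i$, and let $\iota_t=y_t-Cx^*_t$ have blocks $\iota_t^i$. Then
$$d_{t+1}^1=(A-L_*C)d_t^1+L_*\varepsilon_t-\eta_{t+1},\qquad\iota_t=\varepsilon_t-Cd_t^1.$$
Thus $d_t^1$ and $\iota_{t-1}$ are exponentially stable linear filters of $(s_k)_{k\le t}$. Conversely,
$$d_{t+1}^i=(A-L_iC_i)d_t^i+L_*\iota_t-L_i\iota_t^i,\qquad\eta_{t+1}=L_1(\iota_t^1+C_1d_t^1),$$
so $s_t$ is a stable linear filter of $(\iota_k)_{k<t}$.

Assumption 2(iii) therefore holds for some $M$ and $\sigma$, with $\nu_t$ equal to the normalized $\iota_{t-1}$. Parts (i) and (ii) follow from the stable error recursions, with $\xi_{t+1}=[w_t,v_t]$. The Kalman error is orthogonal to past innovations, so $d^{\rm lin}=d^1$ and $J_{\rm lin}=J_*$. Theorem 3(i), with the choice (24), completes the proof. $\blacksquare$

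## IV. Illustrative Example

First, take $A=C=1$, with independent Gaussian process and measurement noises of variances $1$ and $2$. The Kalman predictor has $L_*=1/2$ and $J_*=2$. A sealed observer with gain $L\in(0,2)$ has
$$J_0=\frac{1+2L^2}{L(2-L)},\qquad d^\circ_{t+1}=\frac12d^\circ_t+\Big(\frac1{2L}-1\Big)\eta_{t+1}.$$
Algorithm (10) learns this correction without knowing $L$ or either variance. Table I lists the limiting errors, computed from (7). Both a sluggish and an overreacting device improve monotonically to the optimum.

**Table I.** Limiting mean square error.

| | $\lambda=0$ | $\lambda=0.25$ | $\lambda=0.5$ | $\lambda=0.75$ | $\lambda=1$ |
|---|---|---|---|---|---|
| $L=0.1$ | 5.368 | 3.895 | 2.842 | 2.211 | 2 |
| $L=0.9$ | 2.646 | 2.364 | 2.162 | 2.040 | 2 |

Second, consider the constant-velocity vehicle used in [1], for which $a=1$ and $j=2$. Its pre-estimator has a gain of full column rank and spectral radius $0.6015$. Under the noise assumptions of Corollary 1, the reports alone give Kalman accuracy up to $O((\ln T)^4/T)$. By Theorem 3, this is also the minimax order over $\mathcal P(M,\sigma)$.

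If drag moves the velocity eigenvalues to $0.9$, the speed of the device becomes decisive. The minimax excess is then about $T^{-0.79}$ for $\rho=0.6$, is of order $T^{-1/2}$ for $\rho=0.81$, and does not vanish for $\rho\ge0.9$.

## V. Conclusion

For a known linear plant, we have found the largest gain that can be guaranteed from the reports of a sealed estimator satisfying Assumption 1. This gain can be learned, is monotone in $\lambda$, and is the full Bayes gain for all models exactly when $a>\rho$. Under Assumption 2, we have also found the minimax order of the excess error over the best linear upgrade, for every $A$.

The lower bound for $a>\rho$ uses devices whose order grows with $T$, so a known device structure may permit faster rates. Rates relative to the nonlinear Bayes correction, uncertainty in $A$, and nonlinear plants are not treated here.
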